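# Completeness in Little Memory: The Optimal Tuple Size of $(k,t)$-FWL on Graphs with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-dimensional Folklore Weisfeiler-Lehman test ($k$-FWL) stores $n^k$ colors. To identify all $K_h$-minor-free graphs it needs $k=\Omega(h^2)$, and for graphs of genus $g$ it needs $k=\Omega(g)$. The $(k,t)$-FWL test of Feng et al. keeps the same memory but aggregates over $t$ further vertices. We determine, up to a constant factor in the exponent, how much memory it needs to be complete on these classes. For all $s\le h$, we prove that $(k,t)$-FWL identifies every $K_{s,h}$-minor-free graph with $k=O(s)$, independently of $h$, and with $t$ independent of $n$. No fixed $t$ allows $k=o(s)$. Hence the optimal memory exponent for $K_h$-minor-free graphs is $\Theta(h)$, quadratically below what $k$-FWL can achieve, and one absolute exponent serves every surface. The proof shows that color refinement with few marked vertices fixes the vertices along any planar band of a shortest system of disjoint paths.

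## 1 Introduction

Higher-order graph neural networks pay for expressive power with memory. A network modeled on $k$-FWL keeps an embedding for each of the $n^k$ vertex tuples [2]. Feng et al. [1] asked whether this cost can be avoided. Their $(k,t)$-FWL stores only $k$-tuples, but examines $t$ additional vertices in each update. They proved that it is complete when $t\ge n-k$, which takes exponential time.

With $k$ and $t$ fixed, the time is polynomial, but completeness on all graphs is impossible [1, 3]. The natural goal is then completeness on a large class. Grohe [4] proved that every class with an excluded minor is identified by $k$-FWL for some $k$. This $k$ must grow with the excluded minor, even for graphs on surfaces [5], and the memory grows with it. This leads to our question:

***How much memory does completeness need, if the running time is to stay polynomial?***

We answer it for graphs with an excluded minor. For $K_{s,h}$-minor-free graphs, $k$-FWL needs $k=\Omega(sh)$. We show that the optimal tuple size of $(k,t)$-FWL is $\Theta(s)$. Thus all dependence on $h$ can be moved from memory to time. No improved bound on the Weisfeiler-Leman dimension could give this result, since our tuple size lies below the lower bound for that dimension.

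The proof cuts the graph into smaller and smaller regions. Their boundaries may be far too large to store. We arrange that, at bounded intervals, the whole boundary can be recovered by color refinement from $O(s)$ marked vertices. The $t$ additional vertices bridge the gaps between these moments. The proof uses standard results on graph minors, but it does not use Grohe's theorem.

## 2 Preliminaries

**Notations.** Graphs are finite, simple and vertex-colored. For a vertex set $X$, let $N(X)$ be its set of neighbors outside $X$, and let $N[X]=X\cup N(X)$. A *linkage* is a family of disjoint paths. Throughout, $3\le s\le h$. Constants hidden in $O(s)$ are absolute. "Bounded" means bounded in terms of $s$ and $h$.

**Tree decompositions.** The *adhesion set* of a tree edge is the intersection of its two bags. Its size is the *order* of the edge. Let $\beta$ be a bag and $e$ an incident edge with adhesion set $\alpha$. The *far side* of $e$ consists of the vertices outside $\alpha$ that occur beyond $e$. The *torso* of $\beta$ is $G[\beta]$ with all incident adhesion sets made into cliques. A decomposition is *linked* if any two edges of the same order $c$, with no edge of smaller order between them, have adhesion sets joined by $c$ disjoint paths.

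**$(k,t)$-FWL.** The initial color of a $k$-tuple is its isomorphism type, including equalities. For $\mathbf v\in V^k$ and $\mathbf w\in V^t$, the neighborhood tuple $Q^F_{\mathbf w}(\mathbf v)$ lists all tuples obtained by replacing some entries of $\mathbf v$ by equally many entries of $\mathbf w$, kept in order. The update is

$$
\mathcal C^{l}(\mathbf v)=\mathrm{HASH}\Big(\mathcal C^{l-1}(\mathbf v),\ \{\!\!\{(\mathcal C^{l-1}(\mathbf u)\mid \mathbf u\in Q^F_{\mathbf w}(\mathbf v))\mid \mathbf w\in V^t\}\!\!\}_t\Big),
$$

where the multiset is nested once for each entry of $\mathbf w$ [1]. The case $t=1$ is $k$-FWL. A test *identifies* $G$ if it distinguishes $G$ from every non-isomorphic graph.

**Marking and closure.** A partition is *equitable* if vertices in the same class have the same color and equally many neighbors in each class. *Marking* a set $Q$ and running color refinement gives the coarsest equitable partition in which the vertices of $Q$ are singletons. The *closure* $\mathrm{cl}(Q)$ is the set of all singletons of this partition.

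## 3 Rethinking the memory cost of completeness

### 3.1 A tuple size linear in $s$ suffices

**Theorem 3.1.** *There is an absolute constant $c_0$ with the following property. For all $3\le s\le h$ there is a $t$ such that $(c_0s,t)$-FWL identifies every $K_{s,h}$-minor-free graph.*

The test stores $n^{O(s)}$ colors and runs in polynomial time for fixed $s$ and $h$. The graph it is compared with is arbitrary.

### 3.2 The bound is optimal

**Proposition 3.2.**

1. *For all $k\ge2$ and $t\ge 1$, some graph of treewidth less than $8(k+2)$ is not identified by $(k,t)$-FWL.*
2. *(Cai, Fürer and Immerman [3].) For every $k$, some graph with $O(k)$ edges is not identified by $k$-FWL.*

Define the *memory exponent* of a class as the least $k$ such that $(k,t)$-FWL identifies all its members for some fixed $t$.

**Corollary 3.3.** *The following bounds hold.*

| Class | Dimension needed by $k$-FWL | Memory exponent |
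|---|---|---|
| Euler genus at most $g$ | $\Omega(g)$ | $O(1)$ |
| $K_h$-minor-free | $\Omega(h^2)$ | $\Theta(h)$ |
| $K_{s,h}$-minor-free | $\Omega(sh)$ | $\Theta(s)$ |

Indeed, the first class excludes $K_{3,2g+3}$ and the second excludes $K_{h,h}$, so Theorem 3.1 applies. The lower bounds in the last column follow from $\mathrm{tw}(K_h)=h-1$ and $\mathrm{tw}(K_{s,h})=s$. The middle column follows by counting edges.

## 4 Plans with checkpoints

### 4.1 What $(k,t)$-FWL has to remember

**Definition 4.1.** A *plan* for $G$ is a finite rooted forest whose nodes carry connected vertex sets, called *regions*. The roots carry the components of $G$. At a node with region $V$, a set $D\subseteq V$ is *pinned*, and the children carry the components of $G[V-D]$. It is a *$(\kappa,\ell)$-plan* if:

1. At every node, $N(V)\cup D\subseteq \mathrm{cl}(Q)\cup B$ for some sets with $|Q|\le\kappa$ and $|B|\le\ell$.
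2. Among any $\ell$ consecutive nodes of a branch there is a *checkpoint*, meaning that $N(V)\subseteq\mathrm{cl}(Q)$ for some $Q$ with $|Q|\le\kappa$.

**Proposition 4.2.** *For all $\kappa,\ell\ge1$ there is a $t$ such that $(2\kappa+2,t)$-FWL identifies every graph that has a $(\kappa,\ell)$-plan.*

### 4.2 Constructing a plan

There are two obstacles: long stretches of large but bounded width, and parts of unbounded treewidth.

A connected set $V'\subseteq V$ *splits* a connected set $V$ if there are three vertices of $N(V)$, no two of which have neighbors in the same component of $V-V'$. A *chain of order $c$* is a sequence $V_0\supseteq V_1\supseteq\cdots$ of connected sets such that, for each $i$:

- $|N(V_i)|=c$;
- $N(V_i)$ and $N(V_{i+1})$ are joined by $c$ disjoint paths;
- $V_{i+1}$ does not split $V_i$.

**Proposition 4.3.** *Let $G$ be $K_{s,h}$-minor-free and let $S\subseteq\mathrm{cl}(Q)$. Every chain of order $c$ in $G-S$ that is long enough in terms of $s,h,c$ has a member $V_i$ with $N_G(V_i)\subseteq\mathrm{cl}(Q\cup Q')$ for some $Q'$ of size $O(s)$.*

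The size of $Q'$ does not depend on $c$. The next result removes the second obstacle.

**Proposition 4.4.** *Every $K_{s,h}$-minor-free graph has a linked tree decomposition with edges of bounded order in which each bag $\beta$ satisfies the following.*

1. *For some $Q$ with $|Q|\le17s+32$, deleting $\mathrm{cl}(Q)$ from the torso of $\beta$ leaves bounded treewidth.*
2. *Let $F$ be a far side at $\beta$ with adhesion set $\alpha$. Any disjoint $P,P'\subseteq\alpha$ of equal size are joined by $|P|$ disjoint paths with interior in $F$.*

**Theorem 4.5.** *Every $K_{s,h}$-minor-free graph has an $(O(s),\ell)$-plan with $\ell$ bounded.*

Theorem 3.1 follows from Theorem 4.5 and Proposition 4.2. All proofs are in the appendix.

## 5 Related works

**Completeness on sparse graphs.** The closest results are Grohe's theorem [4] and the bound $4g+3$ of Grohe and Kiefer for Euler genus $g$ [5]. Planar graphs have dimension at most three [6], recently improved to two [7]. These results concern $k$-FWL, so they cannot go below the middle column of Corollary 3.3.

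**Saving memory.** Raßmann, Schindling and Schweitzer [8] save space by restricting the reuse of variables in counting logic. They apply this to bounded treedepth and to 3-connected planar graphs. Zhou and Zhang [9] describe generalized FWL tests by homomorphism counts.

**Techniques.** Marking a few vertices and then refining is central to [6]. Grohe, Neuen and Wiebking [10] find disjoint trees in equitable partitions to force minors, and Lemma C.1 is a relative of their argument. Lokshtanov et al. [11] show that unbreakable minor-free graphs are almost rigid. Building $K_{s,h}$ from a long homogeneous linkage follows Böhme et al. [12]. The game in Appendix B adapts Hella's bijective game [13].

## 6 Limitations, future works, and conclusions

**Limitations:** The constant $c_0$ is large. The value of $t$ comes from repeated pigeonhole arguments, and we give no polynomial bound for it. The result is theoretical and does not yield a practical network.

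**Future works:** Can $t$ be polynomial in $h$ while $k=O(s)$? What is the exact memory exponent?

**Conclusions:** On graphs with an excluded minor, aggregating over more vertices provably replaces memory. It lowers the exponent to $\Theta(h)$ for $K_h$-minor-free graphs, and to a constant for all surfaces.

## References

[1] J. Feng, L. Kong, H. Liu, D. Tao, F. Li, M. Zhang, Y. Chen. Extending the design space of graph neural networks by rethinking Folklore Weisfeiler-Lehman. NeurIPS 2023.

[2] H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. NeurIPS 2019.

[3] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[4] M. Grohe. *Descriptive Complexity, Canonisation, and Definable Graph Structure Theory.* Cambridge University Press, 2017.

[5] M. Grohe, S. Kiefer. A linear upper bound on the Weisfeiler-Leman dimension of graphs of bounded genus. arXiv:1904.07216.

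[6] S. Kiefer, I. Ponomarenko, P. Schweitzer. The Weisfeiler-Leman dimension of planar graphs is at most 3. arXiv:1708.07354.

[7] A. García, P. Montealegre, M. Ríos-Wilson, J. Valenzuela. The Weisfeiler-Leman dimension of planar graphs is two. arXiv:2612.02788.

[8] S. Raßmann, G. Schindling, P. Schweitzer. Finite variable counting logics with restricted requantification. arXiv:2411.06944.

[9] J. Zhou, M. Zhang. Fine-grained expressive power of Weisfeiler-Leman: a homomorphism counting perspective. arXiv:2410.03517.

[10] M. Grohe, D. Neuen, D. Wiebking. Isomorphism testing for graphs excluding small minors. FOCS 2020.

[11] D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, S. Saurabh. Highly unbreakable graph with a fixed excluded minor are almost rigid. Preprint, 2022.

[12] T. Böhme, K. Kawarabayashi, J. Maharry, B. Mohar. Linear connectivity forces large complete bipartite minors. JCTB, 2009.

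[13] L. Hella. Logical hierarchies in PTIME. Information and Computation, 1996.

[14] R. Thomas. A Menger-like property of tree-width: the finite case. JCTB, 1990.

[15] N. Robertson, P. Seymour. Graph minors V, X and XVI. JCTB, 1986, 1991 and 2003.

[16] K. Kawarabayashi, R. Thomas, P. Wollan. Quickly excluding a non-planar graph. Preprint, 2020.

[17] M. Gorsky, M. Seweryn, S. Wiederrecht. Polynomial bounds for the Graph Minor Structure Theorem. arXiv:2504.02532.

[18] D. Marx, P. Seymour, P. Wollan. Rooted grid minors. JCTB, 2017.

[19] A. Bankevich, D. Karpov. Bounds of the number of leaves of spanning trees. Journal of Mathematical Sciences, 2012.

# Appendix

## A Additional preliminaries

We use the following known results.

**(A1) Linked decompositions [14].** Every graph has a linked tree decomposition of optimal width.

**(A2) Tangles [15].** A tangle of order $\theta$ selects a component $\mathrm{big}(C)$ of $G-C$ for every $|C|<\theta$, and this component shrinks as $C$ grows.

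Sufficiently large treewidth forces an $n\times n$ grid minor. Its model induces a tangle of order $n$, in which $\mathrm{big}(C)$ contains every row and column that avoids $C$.

Any nonempty family of distinct tangles of order $\theta$ has a tree decomposition with one node per tangle and edges of order less than $\theta$. Each tangle points towards its own node. The least order on the tree path between two nodes is the least order of a separation distinguishing their tangles.

**(A3) Local structure [15, 16, 17].** A *$\gamma$-near-embedding* consists of a set $Z$ of at most $\gamma$ vertices, a surface of Euler genus at most $\gamma$, and a decomposition of $G-Z$ into edge-disjoint subgraphs called *cells*, such that:

- Each cell has a closed disc in the surface. Some of its vertices, the *ground vertices*, are points on the boundary of the disc.
- Two cells, and likewise their discs, meet only in common ground vertices.
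- At most $\gamma$ cells are *vortices*. Every other cell has at most three ground vertices.
- No vortex has more than $\gamma$ disjoint paths from a cyclic interval of its ground vertices to its other ground vertices.

For each excluded minor there is a $\gamma$ such that every tangle of large enough order has a $\gamma$-near-embedding with a flat wall of any prescribed size. This wall belongs to the tangle and is drawn through the cells in a disc without vortices.

For $X\subseteq V(G)-Z$, let $\mathrm{rk}(X)$ be the least size of a set $C$ with $\mathrm{big}(Z\cup C)\cap X=\emptyset$. We call such a $C$ a *cut for $X$*. Rank is monotone and subadditive. We only compare it with numbers far below the order of the tangle. Let $\delta(x,y)$ be the least rank of an $x$–$y$ path in $G-Z$.

A path from the middle of a subwall to its outside meets all its concentric cycles. Hence, for given $n$ and $R$ and a tangle of large enough order, $\mathrm{big}(Z)$ contains $n$ ground vertices at $\delta$-distance at least $3R$ from each other and from all vortices. Also, every cell other than a vortex has rank at most three.

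**(A4) Rooted grids [18].** Fix $j\le n'$, and take a sufficiently large grid model. Suppose $X$ has rank at least $j$ in its tangle. Then there is an $n'\times n'$ subgrid and $j$ disjoint paths from $X$ to distinct branch sets of its first column, each meeting the subgrid's model only in its last vertex.

**(A5) Leaves [19].** A connected graph with $n\ge 2$ vertices of degree other than two has a spanning tree with at least $(n-2)/4+2$ leaves.

**(A6) Parallel arcs.** Fix $r$ and a surface with finitely many punctures. Among sufficiently many internally disjoint arcs between two points, some $r$ are parallel. That is, the first and last bound an open disc without punctures that contains the others in order. This is a standard consequence of Euler's formula.

**Lemma A.1.** *Consider $M$ properties of intervals, each inherited by larger intervals. A sequence of $n^{M+1}$ blocks contains an interval that can be divided into $n$ subintervals, each having every property of the whole interval.*

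*Proof.* Divide the sequence into $n$ equal parts. If some part has fewer properties, repeat inside it. This can happen at most $M$ times. ∎

To *homogenize* means to apply this lemma and to regard the subintervals as the new blocks.

## B Detailed proofs for $(k,t)$-FWL

### B.1 Proof of Proposition 4.2

Let $k=2\kappa+2$ and $t\ge k$, and consider the joint stable coloring of $G$ and $H$. Two tuples $\mathbf p,\mathbf p'$ of equal length *agree* if all corresponding $k$-tuples of their entries have equal colors.

In a *round*, Duplicator chooses a bijection $f:V(G)\to V(H)$, and Spoiler appends some $v$ to $\mathbf p$ and $f(v)$ to $\mathbf p'$. Write $\mathbf p\equiv_r\mathbf p'$ if Duplicator can maintain agreement for $r$ rounds. We need three facts.

**(G1)** *Nonempty agreeing tuples of length at most $k$ satisfy $\equiv_t$.*

Pad them to length $k$ by repeating entries. Equality of the nested multisets lets Duplicator play $t$ rounds so that the neighborhood tuples have equal colors. If Spoiler replays entries of $\mathbf p$, the replies are forced. Hence equality of colors survives reordering and repeating entries. Every set of $k$ among the $k+t$ positions occurs in the neighborhood tuple in some order, so the extended tuples agree.

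**(G2)** *If $|Q|\le k-2$ and $Qx$ agrees with $Q'x'$, then color refinement with $Q$ and $Q'$ marked gives equal histograms, and gives $x$ and $x'$ the same color.*

This follows from (G1) by induction on the refinement step.

Let $\mathrm{def}(\mathbf p)$ be the union of $\mathrm{cl}(Q)$ over all subtuples $Q$ of length at most $\kappa$. For agreeing tuples, matching singleton colors gives a map $\sigma:\mathrm{def}(\mathbf p)\to\mathrm{def}(\mathbf p')$. Applying (G2) to two subtuples at once shows that $\sigma$ is well defined and is an isomorphism of induced subgraphs. Duplicator's bijections extend $\sigma$.

**(G3)** *Let $\mathbf p$ agree with $\mathbf p'$, and let $E\subseteq\mathrm{cl}(Q)\cup\mathbf p$ for one subtuple $Q$ of length at most $\kappa$. Two entries of $\mathbf p$ are connected in $G-E$ if and only if their images are connected in $H-\sigma(E)$.*

Let $B=E-\mathrm{cl}(Q)$. For entries $x,y$, let $w_n(x,y)$ count the $x$–$y$ walks of length $n$ that avoid $E\cap\mathrm{cl}(Q)$. By (G2) with $Qx$ marked, these numbers are the same in $H$. Let $w_n^\circ$ count those walks whose interior also avoids $B$. Then

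$$
w_n(x,y)=w_n^\circ(x,y)+\sum_{b\in B}\ \sum_{0<i<n}w_i^\circ(x,b)\,w_{n-i}(b,y).
$$

By induction on $n$, the numbers $w_n^\circ$ are also the same in $H$. This proves (G3).

Now fix a plan. Put $r(V)=\kappa$ at checkpoints. At any other node, let $r(V)$ be $\kappa+\ell+2$ plus the largest value at a child (zero at a leaf). These values are bounded in terms of $\kappa$ and $\ell$. Choose $t\ge k$ exceeding all of them by $\kappa+\ell+2$.

**Claim.** *Suppose $N(V)\subseteq\mathrm{def}(\mathbf p)$, some entry $u$ of $\mathbf p$ lies in $V$, and $\mathbf p\equiv_{r(V)}\mathbf p'$. Let $V'$ be the component of $H-\sigma(N(V))$ containing $\sigma(u)$. Then $\sigma|_{N(V)}$ extends to an isomorphism from $G[N[V]]$ to $H[N[V']]$.*

We use induction from the leaves. At a checkpoint, Spoiler first plays a set $Q$ with $N(V)\subseteq\mathrm{cl}(Q)$. He then discards all entries except $Q$ and $u$. This leaves $\sigma|_{N(V)}$ unchanged, and by (G1) it restores $t$ rounds.

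At every node, Spoiler now plays the sets $Q$ and $B$ of Definition 4.1(1). Let $f$ be Duplicator's next bijection. By (G3), it maps $V$ onto $V'$, and hence $V-D$ onto $V'-\sigma(D)$.

Take $v\in V-D$, lying in the child region $V_1$. By induction, $V_1$ is isomorphic over $\sigma$ to the component $V_1'$ of $H-\sigma(N(V_1))$ containing $f(v)$. This component avoids $\sigma(N(V)\cup D)$, as one more round and (G3) show. So $V_1'$ is a component of $V'-\sigma(D)$.

Since $f$ is a bijection, the components of each isomorphism type over $\sigma$ cover equally many vertices in the two graphs. They are therefore equally numerous. Matching them and using $\sigma$ on $N(V)\cup D$ proves the claim.

If $G$ and $H$ are not distinguished, some bijection between their vertices preserves the colors of diagonal tuples. The claim and the same counting match their components, so $G\cong H$. ∎

### B.2 Proof of Proposition 3.2(1)

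We apply the construction of [3] to a long grid with $k+1$ rows. For a set $U$ of grid vertices, $G_U$ has a *fiber* for each grid vertex $x$, colored $x$. The fiber consists of the sets of edges at $x$ whose size is odd if $x\in U$ and even otherwise. Two sets in adjacent fibers are adjacent if they agree on the common edge.

By parity, $G_\emptyset\not\cong H:=G_{\{x\}}$. Toggling the edges of a $y$–$y'$ path gives an isomorphism $G_{\{y\}}\to G_{\{y'\}}$ that fixes all fibers off the path. Both graphs have path decompositions with $k+2$ fibers per bag, and each fiber has at most eight vertices.

Call a row or column *free* if the tuple under consideration has no entry in its fibers. We claim the following. If $y$ lies in a column that is free for a $k$-tuple $\mathbf v$ of $G_\emptyset$, and $\varphi:G_{\{y\}}\to H$ is an isomorphism, then $\mathbf v$ and $\varphi(\mathbf v)$ have equal colors in every iteration.

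The initial colors are equal. For the inductive step, use a free row to move $y$ into an interval of $2^{t+1}$ free columns. Duplicator then plays $t$ rounds. In each round, she treats each fiber $z$ as follows. She takes a longest subinterval avoiding the column of $z$, moves $y$ into it, and maps the fiber $z$ by the resulting isomorphism. At the end, $y$ is still in a free column, so the inductive hypothesis applies to every entry of the neighborhood tuple. This proves the claim.

Fixing $y$ and $\varphi$ for each $k$-tuple of fibers now shows that the histograms are equal. ∎

## C Equitable partitions and flat bands

In this section $H$ is a graph with an equitable partition.

### C.1 Lifts

A vertex set is *invariant* if it is a union of classes. The *hull* of a set is the union of the classes it meets. The *quotient* has one vertex per class, with two classes adjacent if an edge joins them.

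A walk in the quotient can be *lifted* to $H$ through any chosen vertex of any one of its classes. Hence neighborhoods of invariant sets are invariant. So is the set reachable from an invariant set inside an invariant subgraph. The partition stays equitable on invariant subgraphs.

A *thick component* is the union of the classes in a component of the quotient after the singleton classes are deleted. Every neighbor of a thick component is a singleton and is adjacent to an entire class of it. Splitting a thick component into singletons keeps the partition equitable.

A set $Z$ is *diluted* if every class meeting it has more than $10|Z|$ vertices. Throughout this section $Z$ is diluted and may be empty.

**Lemma C.1.** *For any classes $D_1,E_1,D_2,E_2$ of a thick component $K$, there are two disjoint paths in $K-Z$, one from $D_1$ to $E_1$ and one from $D_2$ to $E_2$.*

*Proof.* Let $\Pi_i$ be the $D_i$–$E_i$ path in a spanning tree of the quotient of $K$. Lift the tree at random, starting at a uniform vertex of one class and repeatedly choosing a uniform neighbor in the next class. By equitability, the lift is uniform on each class. So it avoids $Z$ with probability above $9/10$, and it contains any given vertex with probability at most $1/2$.

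If $\Pi_1$ and $\Pi_2$ are disjoint, one lift avoiding $Z$ suffices. Otherwise they share a subpath $\Pi_0$. Restrict all lifts avoiding $Z$ to $\Pi_0$, and direct them along $\Pi_0$. No vertex meets all these paths. By Menger's theorem, their union contains two disjoint lifts of $\Pi_0$.

Each end of these two lifts belongs to a lift of the whole tree that avoids $Z$. So we can extend the first along $\Pi_1$ and the second along $\Pi_2$. The extensions use different classes. ∎

A linkage is *monotone* if the classes can be linearly ordered so that every path is strictly increasing. This property survives refining the partition.

**Lemma C.2.** *Let $A,B$ be disjoint invariant sets.*

1. *A linkage of $m$ paths from $A$ to $B$ with the fewest edges is monotone.*
2. *The minimum $A$–$B$ separator closest to $B$ is invariant.*

*Proof.* Consider a flow in the quotient that sends at most $|D|$ through each class $D$. Spreading it evenly over the edges between each pair of classes gives a flow in $H$ with unit vertex capacities and the same value and length.

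Suppose the projection of the linkage in (1) contains a directed cycle or loop. Cancel it and spread the result. By integrality of minimum-cost flows, there is a shorter linkage. So the projection is acyclic, which proves (1).

For (2), project and spread a maximum flow. The separator is determined by the set that can reach the sink in the residual network. Residual paths lift, so this set is invariant. ∎

### C.2 Flat bands

**Definition C.3.** A *band* is a sequence of disjoint paths $L_1,\dots,L_r$, called *wires*, where $L_j$ runs from $a_j$ to $b_j$. It is *flat* in a graph if:

- **(F1)** For $1<j<r$, every path from $L_j$ to another wire, with no inner vertex on a wire, ends on $L_{j-1}$ or $L_{j+1}$.
- **(F2)** For $i<j$ and $i'<j'$, there are no two disjoint paths, from $a_i$ to $b_{j'}$ and from $a_j$ to $b_{i'}$, that avoid $L_1\cup L_r$.

Consecutive wires of a flat band again form a flat band.

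**Lemma C.4.** *Let $L_1,\dots,L_r$, with $r\ge6$, be monotone and flat in $H-Z$, and let all $a_j$ be singletons.*

1. *If the hulls of the wires avoid $Z$, then for $3\le j\le r-2$ the hull of $L_j$ is connected and meets no other wire. It also avoids the other wires of any flat band containing this band consecutively.*
2. *If $r\ge20\cdot2^{|Z|}$, then some $15$ consecutive wires have hulls that avoid $Z$.*

*Proof.* Call $L_3,\dots,L_{r-2}$ *inner*. Suppose some class meets an inner wire $L_j$ and another wire $L_i$ with $2\le i\le r-1$. Let $D$ be the first such class. We show that some earlier class meets both $Z$ and a wire. Suppose not.

Let $x\in L_j\cap D$ and $x'\in L_i\cap D$. Let $P'$ be a lift of $a_jL_jx$ ending at $x'$, and let $P$ be a lift of $a_iL_ix'$ ending at $x$. They start at $a_j$ and $a_i$ respectively, and both avoid $Z$.

By the choice of $D$, the path $P'-x'$ meets none of $L_2,\dots,L_{r-1}$ except $L_j$. By (F1), $i=j\pm1$, and $P'$ avoids $L_1\cup L_r$.

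Follow $P$ backwards from $x$ until it next meets a wire, at $y$. By (F1), this wire is $L_i$, $L_j$ or $L_{2j-i}$. The class of $y$ precedes $D$ and meets $L_i$. The wire $L_j$ is inner, and so is at least one of $L_i$ and $L_{2j-i}$. The choice of $D$ therefore forces $y\in L_i$.

Now consider $P'$ followed by $x'L_ib_i$, and the path $a_iL_iyPxL_jb_j$. Before $D$ they use different classes, and from $D$ onwards they use different wires. They are disjoint, contrary to (F2).

For (1), no class $D$ can exist. The hull of $L_j$ is connected because every lift of $L_j$ starts at $a_j$. It avoids $L_{j\pm1}$, and hence all other wires by (F1).

For (2), the first class that meets both $Z$ and a wire meets at most one inner wire. So at least $(r-5)/2$ consecutive wires avoid it. Repeat this at most $|Z|$ times. ∎

**Lemma C.5.** *Let $L_1,\dots,L_r$ be flat in $H-Z$. Suppose the hulls of $L_3$ and $L_{r-2}$ meet no other wire, and delete them to obtain $H'$. Call a wire among $L_4,\dots,L_{r-3}$ anchored if its ends are singletons. For every thick component $K$ of $H'$ there is a set $C$ of at most three vertices outside $K$ such that no path in $H'-Z-C$ joins $K$ to an anchored wire that avoids $C$.*

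*Proof.* Let $A_0$ and $B_0$ be the sets of first and last vertices of anchored wires. It suffices to separate $K$ from $A_0$ or from $B_0$.

If neither is possible, then $H'-Z$ has four paths from $K$ to $A_0$ that are disjoint outside $K$, and likewise four to $B_0$. The sets of ends of such path systems are the independent sets of a matroid. So there is a system with two paths to $A_0$ and two to $B_0$.

These paths leave $K$ for the last time at four distinct neighbors of $K$. By Lemma C.1, we can join those neighbors through $K-Z$ in any pairing. Choose the pairing that reverses the order. The two resulting paths avoid $L_3\cup L_{r-2}$, and so avoid $L_1\cup L_r$. This contradicts (F2). ∎

**Lemma C.6.** *Let $L_1,\dots,L_{15}$ be monotone and flat in $H-Z$, with singleton ends and with hulls avoiding $Z$. If a thick component $K$ of $H$ meets $N[L_8]$, then at most three vertices outside $K$ separate $K$ from $L_3$ in $H-Z$.*

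*Proof.* Some singleton $p\in L_8$ is adjacent to an entire class $D$ of $K$. By (F1), $D$ meets neither $L_3$ nor $L_{13}$. By Lemma C.4, we may form $H'$ as in Lemma C.5. Let $K'$ be the thick component of $H'$ containing $D$, and let $C$ be the set given by that lemma.

Call a walk in $H-Z$ an *escape* if it starts at $p$, steps into $K'$, and then avoids $C$ until it reaches the hull of $L_3$ or $L_{13}$. By (F1), an escape first meets all of $L_4,\dots,L_7$ or all of $L_9,\dots,L_{12}$. One of these four wires avoids $C$, contrary to Lemma C.5. So there is no escape.

If $K'\ne K$, then a class of $K'$ is adjacent to one of the two hulls, and Lemma C.1 gives an escape. Hence $K'=K$. A path from $K$ to $L_3$ in $H-Z-C$ would leave $K$ at some neighbor $p'$. Joining $p$ to $p'$ through $K-Z$ would again give an escape. ∎

## D Detailed proof of Proposition 4.3

We repeatedly pass to shorter chains, whose lengths can still be made as large as needed. Invariance always refers to the partition obtained by marking $Q$ and all vertices marked so far.

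**Step 1: at most two tubes.** Let $X_i$ be the neighborhood of $V_i$ in $G-S$. Concatenating the linkages gives $c$ disjoint wires through all the $X_i$. Homogenize so that each wire either is a single vertex or has an edge between every two consecutive $X_i$.

Let $X^*$ be the set of single-vertex wires, and let $H=G-S-X^*$. The *block* $T_i$ is the subgraph of $H$ induced by $N[V_{i-1}]-V_i$. Each of its components meets a wire, since $V_{i-1}$ is connected.

Homogenize again for two kinds of property: that two given wires lie in the same component, and that a given vertex of $X^*$ has a neighbor in the component of a given wire. Every block now divides the wires into the same groups.

Since $V_i$ does not split $V_{i-1}$, there are at most two groups, and at most two vertices of $X^*$ are adjacent to no group. Each group is adjacent to fewer than $s$ vertices of $X^*$. Otherwise its components in $h$ disjoint blocks would give a $K_{s,h}$ minor. So $|X^*|\le2s$. Mark $X^*$, which makes $H$ invariant.

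Each group forms a *tube*. It has connected blocks, and consecutive blocks meet in pairwise disjoint *cross-sections*, with one vertex on each wire. It attaches to the rest of $H$ only at its first and last cross-sections.

We describe the remaining steps for one tube, and now write $c$ for its number of wires. If there are two tubes, we treat them simultaneously, using the same intervals.

**Step 2: invariant parts and monotone wires.** Mark a vertex far from the ends of the tube. Take the smallest ball around it in $H$ that meets at least $4c+1$ cross-sections. This ball is invariant and meets at most $4c+2$ cross-sections. Choose three such balls $B^-,A,B^+$, far apart and in this order, and let $B=B^-\cup B^+$.

One cross-section on each side of $A$ separates $A$ from $B$, using $2c$ vertices. Conversely, for each of the three balls, a separator of size at most $2c$ misses an entire block that meets the ball. Blocks are connected, so the separator has exactly one vertex on each wire on each side. Lemma C.2 now has two consequences.

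- **(a)** A shortest linkage of $2c$ paths from $A$ to $B$ is monotone. Exactly $c$ of its paths traverse the blocks between $A$ and $B^+$.
- **(b)** The minimum separator closest to $B$, together with its $A$-side, induces an invariant subgraph $U$ of the tube. It contains all blocks strictly between $B^-$ and $B^+$, and it meets each wire in a subpath.

Using (a), restrict the tube and replace its wires by monotone ones.

**Step 3: few exceptional wires.** A *bridge* is a path between two wires with no inner vertex on a wire. Homogenize for the following properties of an interval:

- Two given wires have a bridge.
- Two disjoint paths traverse the interval, starting and ending on given wires and avoiding all wires outside a given set.

Let $\Phi$ be the connected graph on the wires in which bridged wires are adjacent.

No subtree of $\Phi$ has $s$ leaves. Otherwise, in each of $h$ disjoint blocks, its inner wires and bridges form a connected set adjacent to the $s$ leaf wires. This is a $K_{s,h}$ minor. By (A5), there is a nonempty set $J_0$ of at most $4s$ wires that includes all wires of degree other than two. The graph $\Phi-J_0$ is a disjoint union of paths.

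Call a subpath $I$ of $\Phi-J_0$ *twisted* if two disjoint paths traverse a block from wire $i$ to wire $j'$ and from wire $j$ to wire $i'$, where $i<j$ and $i'<j'$ in $I$, while avoiding all wires outside $I$.

There are no $s$ disjoint, pairwise non-adjacent twisted subpaths. Suppose there were. We build a $K_{s,h}$ minor from $h$ periods of eight blocks.

For each of the $s$ subpaths $I$, a *strand* behaves as follows in every period. It follows wire $i$ in blocks 1 and 2, moves to $j'$ in block 3, and follows $j'$ in blocks 4 to 6. It returns to $i$ along wires and bridges of $I$ in block 7, and follows $i$ in block 8. The strands are disjoint, since the subpaths are non-adjacent.

The *hub* of a period consists of:

- the wires outside all the subpaths, in blocks 1 to 5;
- the wires not used by strands in blocks 1 and 5, with the interiors of their bridges;
- for each $I$, wire $j$ in block 2, the path from $j$ to $i'$ in block 3, and wire $i'$ in block 4.

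The last item joins the two sides of each $I$, so the hub is connected. It is disjoint from all strands and adjacent to each of them. The $s$ strands and $h$ hubs form the minor.

Hence fewer than $2s$ twisted subpaths can be pairwise disjoint. As they are intervals, fewer than $2s$ wires meet them all. Add these wires to $J_0$ to obtain $J$, with $|J|\le6s$.

The graph $\Phi-J$ has at most $7s$ components. Indeed, $|J|-1$ of them suffice to connect $J$, and each further one supplies a leaf of a subtree.

**Step 4: fixing a cross-section.** Use three more marks to obtain $U$ as in (b). Choose a cross-section $X$ with seven blocks of $U$ on each side, and truncate the wires to $U$.

Mark the vertices of $X$ on wires of $J$, and those on components of $\Phi-J$ with fewer than $12$ wires.

Any other component is a band $L_1,\dots,L_r$. It is flat in $U$: (F1) holds by the definition of $\Phi$, and a violation of (F2) would extend along the wires to a twist that avoids $J$. Mark both ends of its first six and last six wires. Also mark the vertices of $X$ on its first three and last three wires. In total we have used $O(s)$ marks.

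By Lemma C.4 with $Z=\emptyset$, the hulls of $L_3$ and $L_{r-2}$ are connected and meet no other wire. Delete them from $U$ to obtain $U'$. In each block, the wires $L_4,\dots,L_{r-3}$ and the bridges between them form a connected set. It lies in $U'$ by (F1). Call it a *transversal*.

Suppose that $x\in X\cap L_j$ is not a singleton, where $4\le j\le r-3$. Let $K$ be its thick component in $U'$, and take $C$ from Lemma C.5. One of the six anchored wires avoids $C$, and on each side of $X$ some transversal avoids $C$. So $C$ separates $K$ from both of these transversals.

Consequently, any wire among $L_4,\dots,L_{r-3}$ that meets $K\cap X$ has a vertex of $C$ on each side of $X$. Since $|C|\le3$, the only such wire is $L_j$. Moreover, $L_j$ leaves $K$ on the two sides of $x$ at singletons $p$ and $q$.

Lift $pL_jq$ through another vertex of the class of $x$. By monotonicity, the lift avoids $x$. It must still cross $X$, and by (F1) it does so on one of $L_4,\dots,L_{r-3}$. This gives a second wire meeting $K\cap X$, a contradiction.

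Thus $X$ consists of singletons. The cross-sections of the two tubes, together with $X^*$, make up one of the sets $X_i$. ∎

## E Detailed proof of Proposition 4.4

Let $\gamma\ge1$ be given by (A3). We choose bounded constants $m\ll R\ll\theta\ll\Theta$, each large enough in terms of $s,h,\gamma$ and its predecessors.

### E.1 The decomposition

If $G$ has no tangle of order $\Theta$, it has bounded treewidth and a single bag suffices. Otherwise, apply (A2) to all tangles of order $\theta$ that extend to order $\Theta$. Fix one such extension for each.

To see that the decomposition is linked, take two edges of order $c$ with no smaller edge between them. If $|C|<c$, the tangles at their outer ends select the same component $\mathrm{big}(C)$. This component reaches beyond both edges, so it meets both adhesion sets. Menger's theorem gives the linkage.

Suppose (2) fails. Then some $C$ with $|C|<|P|$ separates $P$ from $P'$ in $G[F\cup P\cup P']$. For the tangle at the neighboring node, $\mathrm{big}(\alpha\cup C)$ lies in $F$. By symmetry, we may assume it has no neighbor in $P-C$. Its neighborhood then lies in $(\alpha-P)\cup C$, which is smaller than $\alpha$. This contradicts (A2).

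It remains to prove (1). Fix a bag $\beta$, its tangle, and a near-embedding with set $Z$ as in (A3).

### E.2 Finding flat bands

**Lemma E.1.** *Let $A,B$ be disjoint connected sets in $G-Z$, each containing a ground vertex and avoiding all vortices. Consider disjoint paths of rank above three from $N(A)$ to $N(B)$ in $G-Z-A-B$. If there are enough of them in terms of $\gamma$ and $r$, then some $r$ form a flat band in that graph.*

*Proof.* Draw paths through the discs of the cells they traverse. Outside the vortices, disjoint paths give disjoint curves, since a cell with three ground vertices is traversed at most once. Draw trees through the ground vertices of $A$ and of $B$ in the same way, and contract them to points $\omega$ and $\omega'$.

Extend each given path by an edge to $A$ and an edge to $B$. The cell of the first edge has a ground vertex in $A$ and another on the path. So at most two paths start in the same cell, and likewise for their ends. Keep a constant fraction of the paths with distinct first cells and distinct last cells. Every path starting at the first vertex of a kept path can now be drawn leaving $\omega$ through a fixed corner of the corresponding cell. The same holds at $\omega'$.

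Only boundedly many paths meet a vortex. Otherwise, stop each at its first vortex vertex and extend its curve to the center of that vortex. Puncture the surface at $\omega'$ and at the other centers. By (A6), some $\gamma+3$ curves to one center are parallel. The $\gamma+1$ inner paths must leave the resulting disc to reach $\omega'$, and they can do so only through that vortex. This contradicts (A3).

Apply (A6) to the remaining curves, with punctures at all vortex centers. We obtain $r$ parallel curves whose open disc meets no vortex. A violation of (F1) or (F2) would give disjoint curves that cross in this disc. ∎

### E.3 Choosing the marks

Take many ground vertices as in (A3). Their $\delta$-balls of radius $R$ are disjoint and connected. Fewer than $h2^\gamma$ of these balls are adjacent to $s$ or more vertices of $Z$, since otherwise $G$ has a $K_{s,h}$ minor. Choose centers $u,v$ of two other balls. Let $Z_0$ be the set of fewer than $2s$ vertices of $Z$ adjacent to these two balls. Mark $u$, $v$ and $Z_0$.

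Let $A$ be the largest ordinary ball around $u$ in $G-Z_0$ that avoids $Z$ and has rank at most $m$. It is invariant and avoids the vortices. The next ball also avoids $Z$, so it has rank above $m$. Define $B$ from $v$ in the same way.

If $|C|<m$, then $\mathrm{big}(Z\cup C)$ meets both $N[A]$ and $N[B]$. So $G-Z-A-B$ has $m$ disjoint paths from $N(A)$ to $N(B)$. By Lemma C.2, the graph $G-Z_0-A-B$ has a monotone linkage of this size. At most $\gamma$ of its paths meet $Z$. The others have rank at least $R$, because $\delta(u,v)\ge3R$. By Lemma E.1, many of them form a flat band in $G-Z-A-B$.

For each wire $L_j$ other than the outer two, delete the other wires from that graph, and let $N_j$ be the component containing $L_j$. By (F1), $N_i$ and $N_j$ are disjoint when $|i-j|\ge2$. So fewer than $2h2^\gamma$ of these sets are adjacent to $s$ or more vertices of $Z$.

Choose $15$ consecutive wires without this defect, and rename them $L_1,\dots,L_{15}$. Let $Z_1$ be the set of fewer than $15s$ vertices of $Z$ adjacent to their sets $N_j$. These wires are flat even in

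$$H=G-Z_0-Z_1-A-B,$$

because a path in $H$ starting on $L_2,\dots,L_{14}$ cannot reach $Z$ before it meets $L_1$ or $L_{15}$.

Let $Q$ consist of $u$, $v$, $Z_0$, $Z_1$ and the $30$ ends of the wires. Then $|Q|\le17s+32$. From now on we use the partition obtained by marking $Q$.

### E.4 Essential components

Let $Z^*$ be the union of the classes of size at most $10\gamma$ that meet $Z$. Put $H_1=G-Z^*-A-B$. This is an invariant subgraph of $H$ in which the remaining vertices of $Z$ are diluted.

Let $Y_0$ be the union of $Z$, $Z^*$ and minimum cuts for $A$ and $B$. Put $\rho=2m+|Y_0|$, which is far below $R$. Let $W$ be an initial segment and $W'$ a final segment of $L_8$, each of rank exactly $\rho$. Add minimum cuts for $W$ and $W'$ to $Y_0$ to obtain $Y_1$.

A thick component $K$ of $H_1$ is *essential* if $\mathrm{big}(Y_1\cup C)$ meets $K$ for every set $C$ of at most three vertices outside $K$.

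**Lemma E.2.** *The graph $H_1-Z-W-W'$ has no $m$ disjoint paths from $N(W)$ to $N(W')$ that each meet an essential component.*

*Proof.* First, essential components avoid $N[L_8]$. Otherwise apply Lemma C.6 in $H$, with empty diluted set, to the thick component containing the essential one. We obtain a set $C$ separating it from $L_3$. But $\mathrm{big}(Y_1\cup C)$ lies in $H$ and meets $L_3$, since $L_3$ has rank at least $R$. This is a contradiction.

Suppose the paths exist. Split all inessential components of $H_1$ into singletons. Delete $W$, $W'$ and those vertices of $Z$ that are now singletons. The resulting graph $H_2$ has an equitable partition whose thick components are the essential ones. The ends of the paths are singletons, by the first paragraph.

Consider the spanning subgraph of $H_2$ formed by the edges of the paths and all edges incident with essential components. The partition is equitable on it. By Lemma C.2, it has a monotone linkage between the same two sets of ends. Every path of this linkage meets an essential component, because deleting those components disconnects the two sets of ends in this subgraph.

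Discard the paths meeting $Z$. The others have rank at least $R$. By Lemma E.1 for $W,W'$ and Lemma C.4(2), some $15$ of them satisfy the hypotheses of Lemma C.6 in $H_2$. Their eighth wire meets an essential component $K$. So a set $C$ of at most three vertices outside $K$ separates $K$ from their third wire in $H_2-Z$. But $\mathrm{big}(Y_1\cup C)$ lies in $H_2-Z$ and meets both. This is a contradiction. ∎

### E.5 Bounding the treewidth

Suppose that the torso of $\beta$ has very large treewidth after $\mathrm{cl}(Q)$ is deleted.

Each far side has a component adjacent to its whole adhesion set, namely the one selected by the neighboring tangle. Take $G[\beta-\mathrm{cl}(Q)]$ together with these components, and contract each component to a vertex. Replacing each new vertex by its fewer than $\theta$ neighbors turns a tree decomposition of this minor into one of the reduced torso. So the minor also has very large treewidth.

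By (A2), $G$ therefore has a very large grid model with two properties:

- Each far side meets at most one branch set.
- Every singleton in the model lies in a far side.

The tangle $\mathcal B$ of this grid points into no far side. Hence it agrees with the tangle of $\beta$ below order $\theta$. From now on, $\mathrm{big}$ refers to $\mathcal B$.

Let $Y$ be the union of $Y_1$ and the adhesion sets of all far sides meeting $Y_1$. Pass to a large subgrid whose model avoids $Y$. This model lies in $\mathrm{big}(Y)\subseteq H_1$.

**Lemma E.3.** *A path $P$ that follows a row of the grid through sufficiently many columns meets an essential component.*

*Proof.* Suppose not. After trimming its ends, extend $P$ to a cycle $\Gamma$ that follows a cycle of the grid. Call an arc of $\Gamma$ *short* if it meets at most $\lambda=|Y|+\theta$ columns. If $|C|<\theta$, every arc outside $\mathrm{big}(Y\cup C)$ is short.

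Let $K$ be a thick component of $H_1$ meeting $P$, and let $C$ witness that it is inessential. The set $C$ cuts $\Gamma$ into at most three arcs. Those outside $\mathrm{big}(Y\cup C)$ are consecutive. So $K\cap\Gamma$ lies in a unique minimal short arc, the *span* of $K$.

At most $|Y|$ thick components meet $Y$. Choose a non-singleton vertex $z$ of $P$ more than $3\lambda$ columns from the ends of $P$ and from every vertex of $P$ in such a component. Among the components whose span contains $z$, let $K$ have a maximal span.

Let $y_0$ and $y$ be the vertices of $\Gamma$ immediately before and after this span. They are singletons, so $y$ lies in a far side $F$. Let $\mathcal A$ be the tangle at the corresponding neighboring node.

Take a separation $(A_1,A_2)$ of $G-Y$ of minimum order such that $\mathcal A$ points to $A_1$ and $\mathcal B$ points to $A_2$. Put $X=A_1\cap A_2$, so $|X|<\theta$.

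We may assume that $X\subseteq\beta$ and $F\subseteq A_1-X$. To see this, take a far side $F'$ avoiding $Y$, with adhesion set $\alpha'$, whose tangle points to $A_i$. The corner $A_i\cap(F'\cup\alpha')$ has order at least $|\alpha'-Y|$, by the minimality of $\alpha'$. By submodularity, moving all of $F'$ to $A_i$ does not increase the order. Far sides meeting $Y$ are already cut off by $Y$, so $X$ avoids them.

We need two observations.

**(i)** *If a thick component avoids $Y$ and has neighbors in both $A_1-X$ and $A_2-X$, then it contains two vertices of $X$.*

This follows from Lemma C.1.

**(ii)** *If an inessential component contains two vertices of $X$, then $|X|\le3$.*

Suppose $|X|>3$, and let $C$ be the component's witness. By the minimality of $X$, both tangles select the same component $D$ of $G-Y-C$. The two vertices lie outside $D\cup C$. One of the sets $A_i-X$ contains at most one vertex of $C$. Then $D\cap(A_i-X)$ has at most $|X|-2+1$ neighbors in $G-Y$. These neighbors distinguish the tangles, contrary to minimality.

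Let $x_1,x_2\in X$ be the ends of the maximal arc $\Lambda$ of $\Gamma$ through $y$ that lies in $A_1$. This arc is short. Singletons of $\Gamma$ lie outside $\beta$, so $x_1$ and $x_2$ lie in thick components $K_1$ and $K_2$. By the choice of $z$, the components $K,K_1,K_2$ are inessential and avoid $Y$.

Following $\Lambda$ from $x_i$ towards $y$ gives a neighbor of $K_i$ in $A_1-X$. By the minimality of $X$, the vertex $x_i$ is adjacent to $\mathrm{big}(Y\cup X)$. This set is not contained in the inessential component $K_i$. So $K_i$ also has a neighbor in $A_2-X$. By (i) and (ii), $|X|\le3$ and $K_1=K_2$.

The span of $K_1$ contains $\Lambda$, and hence $y$. Thus $K_1\ne K$. By the maximality of the span of $K$, the vertex $y_0$ lies outside $\Lambda$. Since $\Gamma-\Lambda$ contains at most one vertex of $X$, it lies in $A_2$. So $y_0\in A_2-X$, while $y\in A_1-X$. By (i), $K$ contains two further vertices of $X$. This contradicts $|X|\le3$. ∎

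To finish, note that $\mathrm{rk}(W\cup W')=2\rho$. Indeed, let $C$ be a minimum cut for $W\cup W'$. Since $\delta(u,v)\ge3R$, the sets $W$ and $W'$ lie in different components of $G-Z-\mathrm{big}(Z\cup C)$. The parts of $C$ in these two components are disjoint cuts for $W$ and $W'$.

By (A4) in $G-Z$, there are $2\rho$ disjoint paths from $W\cup W'$ to the first column of a large subgrid. Shorten them so that only their first vertices lie in $W\cup W'$. The cuts in $Y_1$ allow at most $\rho$ of them to start in either set, so exactly $\rho$ start in each.

Discard the paths meeting $Y_0$. At least $2m$ of each kind remain, and they lie in $H_1-Z$. Among them, choose $m$ of one kind that all end above $m$ of the other kind. Join these in pairs by nested paths in the subgrid, each with a long row segment. By Lemma E.3, every resulting path meets an essential component. Removing their ends contradicts Lemma E.2. ∎

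## F Detailed proof of Theorem 4.5

### F.1 Sweeping a linked decomposition

**Lemma F.1.** *For a connected set $V$ and a tree decomposition covering $V$, there is a set $M$ of at most $|N(V)|^3$ nodes whose bags meet every set that splits $V$.*

*Proof.* Suppose disjoint sets $V'$ and $V''$ split $V$ at the same triple. Let $D$ be the component of $V-V'$ containing $V''$. It is adjacent to at most one vertex of the triple. So the connected set $V-D$ is adjacent to the other two, and it avoids $V''$. This is a contradiction.

Hence the splitting sets for one triple pairwise intersect. By the Helly property of subtrees, one bag meets them all. ∎

Let $G'$ be a graph and $X_0$ a set of at most $w$ vertices. Let $T$ be a linked tree decomposition of $G'-X_0$ with edges of order at most $w$. We describe a *sweep* of a component of $G'-X_0$.

To *cut* an edge is to pin the part of its adhesion set that lies in the current region $V$. To *clear* a node is to make a sequence of moves that leads to the components of $V$ minus its bag. The procedure for clearing is supplied in Section F.2.

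At all times, the vertices of $V$ occur only in one component $T'$ of what remains of $T$ after removing cut edges and cleared nodes. The set $N(V)$ lies in $X_0$ and the adhesion sets of the edges leaving $T'$.

Start by clearing any node. Then proceed in *stages*. In each stage, take $M\subseteq T'$ from Lemma F.1.

**One edge $e$ leaves $T'$.** From the end of $e$ in $T'$, walk towards each node of $M$. Stop just before the first edge whose order is smaller than that of $e$. Let $\Pi$ be the subtree formed by the starting node and these walks. Clear the starting node and all nodes of degree other than two in $\Pi$.

**Two edges leave $T'$.** Call the path in $T'$ between them the *spine*. If it is a single node, clear that node. Otherwise, let $\mu$ be the least order of a spine edge. Call the stage *balanced* if both leaving edges have order $\mu$.

- In an unbalanced stage, cut the first and last spine edges of order $\mu$.
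- In a balanced stage, project $M$ onto the spine, using any one spine node if $M$ is empty. On each side of each projected node, cut the nearest spine edge of order $\mu$, if there is one.

Each stage makes $T'$ smaller and ends with one or two leaving edges. Its number of operations, and the sizes of all boundaries, are bounded in terms of $w$.

**Lemma F.2.** *Every run of consecutive stages that is long enough in terms of $w$ and $n$ contains $n$ regions forming a chain in $G'$ of order at most $3w$.*

*Proof.* The run has many stages with one leaving edge, or many consecutive stages with two.

In the first case, the leaving edges $e_1,e_2,\dots$ lie along a path of $T$. Edges strictly between $e_i$ and $e_{i+1}$ belong to the subtree $\Pi$ of stage $i$, so their order is at least that of $e_i$. Moreover, unless $e_{i+1}$ has smaller order than $e_i$, the subtree behind it avoids the set $M$ of stage $i$.

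A long sequence of bounded integers has many equal terms with no smaller term between them. Select the corresponding stages. Their adhesion sets are joined by full linkages, since $T$ is linked.

In the second case, $\mu$ never decreases. While it stays constant, every stage after the first is balanced. A balanced stage that does not increase $\mu$ leads to a subtree avoiding $M$. Select many consecutive balanced stages with the same $\mu$. The linkage between the two leaving edges of one stage passes through both adhesion sets of the next. So the later adhesion sets are linked into the earlier ones.

In both cases, a later selected region $V_j$ avoids the bags of the earlier set $M$. It therefore does not split the earlier region $V_i$.

Add the vertices of $X_0$ to the linkages as trivial paths. The paths starting in $N(V_j)\subseteq N[V_i]$ end outside $V_i$, so they meet $N(V_i)$. Thus $N(V_j)$ is linked into $N(V_i)$, and the boundary sizes never increase. A long stretch of constant size is the required chain. ∎

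### F.2 Assembling the plan

Run an *outer sweep* on the decomposition of Proposition 4.4, with $G'=G$ and $X_0=\emptyset$.

Suppose it must clear a bag $\beta$ while the region is $V$. Take $Q$ from Proposition 4.4(1), and let $S=\mathrm{cl}(Q)\cap\beta$. Let $X_0$ consist of $N(V)\cap\beta$ and the adhesion sets of the far sides that meet $N(V)$. Its size is bounded.

Pin $(S\cup X_0)\cap V$. If the new region lies in a far side, the bag is cleared. Otherwise the new region is a component of $G-S-X_0$.

By (A1), the torso of $\beta$ minus $S\cup X_0$ has a linked decomposition of bounded width. Add each far side to a bag containing what remains of its adhesion set. This gives a decomposition of $G-S-X_0$ with the same adhesion sets.

The new decomposition is still linked. Take a linkage of induced paths in the torso. The added clique edges that it uses within any one adhesion set form a matching. Assign each such edge to one far side. By Proposition 4.4(2), the edges assigned to a far side can be replaced by a linkage through that side from their tails to their heads. This preserves the value of the flow.

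Run an *inner sweep* on this decomposition, with $G'=G-S$. To clear one of its nodes, pin the original bounded bag. Stop as soon as the region lies in a far side of $\beta$. All pinned vertices belong to $\beta$, so the final regions are the components of $V-\beta$, as the outer sweep requires.

Condition (1) of Definition 4.1 holds, because every boundary and pinned set lies in one set $\mathrm{cl}(Q)$ together with boundedly many vertices.

For condition (2), consider a long part of a branch. It contains a long run of stages of one inner sweep, or a long run of stages of the outer sweep. Lemma F.2 gives a long chain of bounded order, in $G-S$ or in $G$ respectively. By Proposition 4.3, one of its regions has its boundary in the closure of $O(s)$ vertices. That region is a checkpoint. ∎
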